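\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage[round]{natbib}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\tv}[1]{\| #1 \|_{TV}}
\DeclareMathOperator{\Var}{Var}

\title{Elementary Proofs of Geometric Ergodicity Criteria\\
for Two-Variable Gibbs Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tan, Jones and Hobert characterized geometric ergodicity of the
deterministic and random scan Gibbs samplers for a family of discrete
bivariate distributions. We prove their characterization from the
definition of total variation distance, with no drift theorem, spectral
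theory or comparison between the two scans. A Gibbs update acts on tail
probabilities by linear interpolation, and it suffices to apply this
interpolation to a square root and to a tent function. The argument
covers every member of the family, with no assumption that limits exist.
We also give short proofs of their two general criteria for geometric
and subgeometric convergence.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a probability distribution $\varpi$ on
$\sX\times\sY\subseteq\mathbb{R}^k\times\mathbb{R}^l$ whose conditionals
$\varpi_{X|Y}$ and $\varpi_{Y|X}$ can be sampled. From a state $(x,y)$,
two moves are available.

\medskip\hrule\medskip
\noindent Move $Q$: keep $y$ and replace $x$ by a draw from
$\varpi_{X|Y}(\cdot|y)$.

\smallskip
\noindent Move $R$: keep $x$ and replace $y$ by a draw from
$\varpi_{Y|X}(\cdot|x)$.
\medskip\hrule\medskip

\noindent
An iteration of the deterministic scan Gibbs sampler (DGS) makes move $Q$
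and then move $R$. An iteration of the random scan Gibbs sampler (RGS)
makes move $Q$ with a fixed probability $p\in(0,1)$ and move $R$
otherwise. A geometric rate of convergence matters in practice because,
together with a moment condition, it yields central limit theorems for
Monte Carlo averages \citep{jones}.

\citet{tjh}, henceforth TJH, gave a drift criterion under which both
samplers are geometrically ergodic (their Proposition~1) and a variance
criterion under which neither is (their Proposition~2). From these they
derived their concluding result (their Corollary~2), a necessary and
sufficient condition for geometric ergodicity within a family of
distributions on $\mathbb{N}\times\mathbb{N}$. No statement in their
paper is labelled a theorem. We regard the characterization as the main
one, and we prove the two general criteria as well.

The relation between the scans has since been studied thoroughly.
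\citet{jjn} and \citet{jb} pass drift conditions from one scan to the
other. \citet{qj} found an exact formula linking the two $L^2$ rates,
which \citet{qin} recovered from the theory of two projections. Spectral
gaps for any number of components are compared by \citet{clm},
\citet{kjq} and \citet{kwon}. The marginal chain in the discrete family
is a birth and death chain, and Hardy's inequality decides when such a
chain has a spectral gap \citep{miclo,chen}. A proof of the
characterization assembled from this literature has three layers, as does
the original one. It needs an estimate for the marginal chain, a
comparison between the scans, and general theorems that connect drift
conditions or spectral gaps with total variation \citep{mt,rr}.

The proof given here uses neither of the last two layers, and it reduces
the first to computing two chords. List the atoms of $\varpi$ in their
natural order, and plot the error in the distribution function against
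the tail mass of $\varpi$. Each move then replaces every other point of
the plot by a point on the chord joining its neighbours. Under this
operation the graph of the square root shrinks, which gives an upper
bound. A tent loses only its tip, which gives a lower bound. Both bounds
apply to the two scans at once. They show that the samplers are
geometrically ergodic exactly when the mass beyond each atom is at most a
constant times the mass of that atom. This criterion could also be
extracted from the works just cited; our contribution is the direct
proof.

Section~\ref{sec:background} fixes notation. Sections~\ref{sec:geo}
and~\ref{sec:subgeo} prove the two general criteria, and
Section~\ref{sec:discrete} proves the characterization. These three
sections are independent of one another. The only result we quote is the
textbook drift theorem, which TJH also quote, and it is used only in
Section~\ref{sec:geo}.

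\section{Background and Notation}
\label{sec:background}

Let $P$ be a Markov kernel on a Borel subset $\sZ$ of a Euclidean space,
with invariant probability $\omega$. Write
$\tv{\nu-\omega}=\sup_B|\nu(B)-\omega(B)|$. This distance is convex in
$\nu$, and it does not increase when a kernel preserving $\omega$ is
applied to $\nu$. As in TJH, the chain is \emph{geometrically ergodic} if
there are a finite function $M$ and $t\in(0,1)$ with
\begin{equation}
\label{eq:ge}
\tv{P^n(z,\cdot)-\omega}\le M(z)\,t^n
\qquad\text{for all } z\in\sZ,\ n\ge0 .
\end{equation}
If there is no such pair, we call the chain \emph{subgeometric}.

\subsection{The three Gibbs chains}

We also write $Q$ and $R$ for the kernels of the two moves. Both preserve
$\varpi$, and $Q^2=Q$, $R^2=R$. The chains $\Phi_{DGS}$ and $\Phi_{RGS}$
have kernels
\[
P_{DGS}=QR,\qquad P_{RGS}=pQ+(1-p)R .
\]
The marginal chain $\Phi_X$ has kernel
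$P_X(x,\cdot)=\int\varpi_{X|Y}(\cdot|y)\,\varpi_{Y|X}(dy|x)$ and
preserves the marginal $\varpi_X$. For $z=(x,y)$, the measure
$\delta_zR(QR)^n=\delta_z(RQ)^nR$ has first marginal $P_X^n(x,\cdot)$,
and it shares with $\varpi$ the conditional law of $Y$ given $X$.
Therefore
\begin{equation}
\label{eq:marginal}
\tv{\delta_zR(QR)^n-\varpi}=\tv{P_X^n(x,\cdot)-\varpi_X},\qquad n\ge0 .
\end{equation}

\section{A Condition for Geometric Ergodicity}
\label{sec:geo}

Say that $P$ satisfies the \emph{usual conditions} if it is
$\psi$-irreducible and aperiodic, $\sZ$ is locally compact, and the
support of $\omega$ has nonempty interior in $\sZ$. TJH leave these
conditions implicit when they invoke the following drift theorem
\citep[Theorem~6.0.1, Lemma~15.2.8 and Theorem~15.0.1]{mt}. Suppose that
$P$ satisfies the usual conditions and is Feller, meaning that
$P(\cdot,O)$ is lower semicontinuous for each open $O$. Suppose also that
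$V:\sZ\to[0,\infty)$ has compact sublevel sets and that
$PV\le\lambda V+L$ for some $\lambda\in(0,1)$ and $L<\infty$. Then
\eqref{eq:ge} holds with $M$ a constant multiple of $1+V$.

\subsection{Application to the Gibbs chains}

A random scan is a deterministic scan in which some moves are repeated,
so it needs no drift function of its own. The device of cancelling the
repetitions is taken from \citet[Section~4.2]{dks}, who used it for the
beta/binomial sampler.

\begin{lemma}
\label{lem:transfer}
Suppose $P_X$ satisfies \eqref{eq:ge} with a measurable $M\ge1$. For
$z=(x,y)$, put $C(z)=M(x)+t^{-1}\int M(x')\,\varpi_{X|Y}(dx'|y)$. Then
\begin{align*}
\tv{P_{DGS}^n(z,\cdot)-\varpi}&\le C(z)\,t^n,\\
\tv{P_{RGS}^n(z,\cdot)-\varpi}&\le C(z)\,[1-p(1-p)(1-t)]^{\lfloor n/2\rfloor}.
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{eq:marginal}, $\delta_zR(QR)^m$ is within $C(z)t^m$ of
$\varpi$. So is $\delta_z(QR)^m$. This is trivial for $m=0$, and for
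$m\ge1$ it follows by writing $\delta_z(QR)^m=(\delta_zQ)R(QR)^{m-1}$ and
averaging \eqref{eq:marginal}. The first bound is proved.

Now $P_{RGS}^n=E[K_1\cdots K_n]$, where the $K_i$ are independent and
equal $Q$ or $R$ with probabilities $p$ and $1-p$. Let $N$ count the
$j\le n/2$ with $(K_{2j-1},K_{2j})=(Q,R)$. After equal neighbours are
merged, the word $K_1\cdots K_n$ alternates and begins with $(QR)^N$ or
$R(QR)^N$. The remaining letters cannot increase the distance to
$\varpi$, so $\tv{P_{RGS}^n(z,\cdot)-\varpi}\le C(z)\,E\,t^N$. Since $N$
is binomial with parameters $\lfloor n/2\rfloor$ and $p(1-p)$, this is
the second bound.
\end{proof}

\begin{proposition}
\label{prop:geo}
Let $P_X$ be Feller and satisfy the usual conditions. Suppose
$V:\sX\to[0,\infty)$ has compact sublevel sets,
$G(y)=\int V(x)\,\varpi_{X|Y}(dx|y)$ is finite for each $y$, and
$P_XV\le\lambda V+L$ for some $\lambda\in(0,1)$ and $L<\infty$. Then
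$\Phi_X$, $\Phi_{DGS}$ and $\Phi_{RGS}$ are geometrically ergodic.
\end{proposition}

\begin{proof}
The drift theorem gives \eqref{eq:ge} for $P_X$ with $M=c(1+V)$ and
$c\ge1$. The function $C$ of Lemma~\ref{lem:transfer} is finite because
$G$ is.
\end{proof}

This contains Proposition~1 of TJH. They assume further that $P_{RGS}$ is
Feller and that their real-valued drift function $W(x,y)=V(x)+cG(y)$ has
compact sublevel sets. Of these assumptions we have used only the
finiteness of $W$.

\section{A Condition for Subgeometric Convergence}
\label{sec:subgeo}

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and
norm of $L^2(\omega)$. Let $L^2_{0,1}(\omega)$ consist of the functions
with mean $0$ and variance $1$, and put
$\|P\|=\sup\{\|Pf\|:f\in L^2_{0,1}(\omega)\}\le1$. \citet{rr} showed that
a reversible geometrically ergodic chain has a spectral gap. We prove a
version that also reaches the nonreversible chain $\Phi_{DGS}$. The proof
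is a standard log-convexity argument; compare \citet{cgz}.

\begin{lemma}
\label{lem:gap}
Let $P$ satisfy \eqref{eq:ge}, and let $K$ be a Markov kernel preserving
$\omega$. Suppose $S$ is self-adjoint on $L^2(\omega)$ and $S^n=P^nK$ for
all $n\ge1$. Then $\langle f,Sf\rangle\le t$ for every
$f\in L^2_{0,1}(\omega)$.
\end{lemma}

\begin{proof}
We may take $M(z)=\sup_nt^{-n}\tv{P^n(z,\cdot)-\omega}$, which is
measurable. With $B_m=\{M\le m,\ |f|\le m\}$, the mean zero functions
$(f-E_\omega[f|B_m])1_{B_m}$ converge to $f$ in $L^2(\omega)$. So it
suffices to treat a bounded $f\in L^2_{0,1}(\omega)$ that vanishes
outside some set $\{M\le m\}$. Then $Kf$ is bounded with mean zero, and
\eqref{eq:ge} gives
$\langle f,S^nf\rangle\le2m\|f\|_\infty^2t^n$. By Cauchy--Schwarz,
$\langle f,S^nf\rangle^2\le\|S^nf\|^2=\langle f,S^{2n}f\rangle$. Hence
$\langle f,Sf\rangle^n\le2m\|f\|_\infty^2t^n$ for $n=2,4,8,\ldots$. Take
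$n$th roots and let $n\to\infty$.
\end{proof}

\subsection{Application to the Gibbs chains}

The next statement is Proposition~2 of TJH.

\begin{proposition}
\label{prop:subgeo}
Let $(X,Y)\sim\varpi$. If $\liminf_iE[\Var(h_i(X)|Y)]=0$ for some
functions $h_i\in L^2_{0,1}(\varpi_X)$, then $\|P_X\|=\|P_{RGS}\|=1$, and
$\Phi_X$, $\Phi_{DGS}$ and $\Phi_{RGS}$ are subgeometric.
\end{proposition}

\begin{proof}
On $L^2(\varpi)$, the operators $Q$ and $R$ are the conditional
expectations given $Y$ and given $X$, so they are orthogonal projections.
Regard $h\in L^2_{0,1}(\varpi_X)$ as a function of $(x,y)$, and put
$e=E[\Var(h(X)|Y)]$. Then $Rh=h$ and $\langle h,Qh\rangle=1-e$, whence
\begin{gather*}
\langle h,P_Xh\rangle=\langle h,RQh\rangle=1-e,\qquad
\langle h,P_{RGS}h\rangle=1-pe,\\
\langle h,QRQh\rangle=\|RQh\|^2\ge\langle h,RQh\rangle^2=(1-e)^2 .
\end{gather*}
By hypothesis $e$ can be arbitrarily small, so both norms equal $1$.
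Moreover, \eqref{eq:ge} for any of the three chains would contradict
Lemma~\ref{lem:gap}. For $\Phi_X$ and $\Phi_{RGS}$ take $S=P$ and $K$ the
identity. For $\Phi_{DGS}$ take $S=QRQ$ and $K=Q$.
\end{proof}

\section{The Discrete Family}
\label{sec:discrete}

Let $a_i,b_i>0$ for $i\ge1$, with $\sum_i(a_i+b_i)=1$. The distribution
$\varpi$ studied by TJH puts mass $a_i$ at $(i,i)$ and mass $b_i$ at
$(i+1,i)$. Label the atom $(x,y)$ by $k=x+y-1$, and define the masses and
tails
\[
(w_1,w_2,w_3,w_4,\ldots)=(a_1,b_1,a_2,b_2,\ldots),\qquad
T_k=\sum_{j>k}w_j\quad(k\ge0).
\]
Move $Q$ resamples the label, in proportion to $w$, within the pairs
$\{k,k+1\}$ with $k$ odd. Move $R$ does so within the pairs with $k$
even, and it fixes the label $1$.

From any point of $\mathbb{N}\times\mathbb{N}$, one move leads to at most
two points, both atoms. So for either sampler, \eqref{eq:ge} says that
$\tv{\nu P^n-\varpi}=O(t^n)$ for every distribution $\nu$ carried by
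finitely many atoms. Also, $\Phi_X$ is geometrically ergodic if and only
if $\Phi_{DGS}$ is. This follows from \eqref{eq:marginal}, because
$\delta_zR$ has finite support and $\delta_z(QR)^{n+1}$ is a mixture of
two measures of the form $\delta_{z'}R(QR)^n$.

We follow a distribution $\nu$ on the labels through the sequence
\[
D_\nu(k)=\nu\{1,\ldots,k\}-\varpi\{1,\ldots,k\}=T_k-\nu\{j:j>k\},
\qquad D_\nu(0)=0 .
\]
Since $\tv{\nu-\varpi}=\frac12\sum_{k\ge1}|D_\nu(k)-D_\nu(k-1)|$, we have
\begin{equation}
\label{eq:sandwich}
\sup_k|D_\nu(k)|\le\tv{\nu-\varpi}\le\sum_k|D_\nu(k)| .
\end{equation}
Passing to tail sums is a classical technique for monotone and birth and
death chains \citep{siegmund,zeifman}. Here it takes a particularly
simple form. For a sequence $f$ with $f(0)=0$ and for $k\ge1$, let
\[
Jf(k)=\frac{w_{k+1}f(k-1)+w_kf(k+1)}{w_k+w_{k+1}} .
\]
As $T_{k-1}-T_k=w_k$ and $T_k-T_{k+1}=w_{k+1}$, this is the height at
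$T_k$ of the chord from $(T_{k-1},f(k-1))$ to $(T_{k+1},f(k+1))$. Let
$J_Q$ replace $f(k)$ by $Jf(k)$ at each odd $k$ and leave the other
entries alone. Let $J_R$ do the same at each even $k\ge2$. Both maps are
linear and preserve pointwise order.

\begin{lemma}
\label{lem:chord}
For every $\nu$, $D_{\nu Q}=J_QD_\nu$ and $D_{\nu R}=J_RD_\nu$.
\end{lemma}

\begin{proof}
A move changes the mass of $\{1,\ldots,k\}$ only if $\{k,k+1\}$ is one of
its pairs. In that case it places at $k$ the fraction $w_k/(w_k+w_{k+1})$
of the mass that $\nu-\varpi$ gives to the pair. The new value at $k$ is
therefore
\[
D_\nu(k-1)+\frac{w_k}{w_k+w_{k+1}}\,[D_\nu(k+1)-D_\nu(k-1)]=JD_\nu(k).
\qedhere
\]
\end{proof}

Thus $D_{\nu P^n}=H^nD_\nu$ for a linear, order-preserving map $H$,
namely
\[
H=J_RJ_Q\quad\text{for the DGS},\qquad
H=pJ_Q+(1-p)J_R\quad\text{for the RGS}.
\]
We test $H$ on two sequences. The first is a square root, the customary
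weight in proofs of Hardy's inequality \citep{miclo}. The second comes
from cutting the state space at one label, as in conductance bounds
\citep{ls} and in Lemma~4 of TJH.

\begin{proposition}
\label{prop:tail}
Each of $\Phi_X$, $\Phi_{DGS}$ and $\Phi_{RGS}$ is geometrically ergodic
if and only if
\begin{equation}
\label{eq:tail}
\sup_{k\ge1}\,T_k/w_k<\infty .
\end{equation}
\end{proposition}

\begin{proof}
As noted above, it is enough to treat the two samplers.

\medskip\noindent\underline{Sufficiency}: Since $T_{k-1}=T_k+w_k$,
condition \eqref{eq:tail} says that $\theta=\sup_kT_k/T_{k-1}<1$. Let
$s(0)=0$ and $s(k)=\sqrt{T_k}$ for $k\ge1$, so that $s$ is summable. Fix
$k\ge1$ and put $u=\sqrt{T_k/T_{k-1}}$ and $v=\sqrt{T_{k+1}/T_k}$. The
chord of the square root gives
\[
Js(k)\le\frac{T_k+\sqrt{T_{k-1}T_{k+1}}}{\sqrt{T_{k-1}}+\sqrt{T_{k+1}}}
=\frac{u+v}{1+uv}\,s(k)\le\rho\,s(k),
\qquad\rho=\frac{2\sqrt\theta}{1+\theta}<1 .
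\]
The first step is an equality except at $k=1$, where $s(0)<\sqrt{T_0}$.
The last holds because $(u+v)/(1+uv)$ increases in each of $u,v\in(0,1)$.

So neither $J_Q$ nor $J_R$ raises any entry of $s$, and each entry is
multiplied by at most $\rho$ under one of them. Hence $Hs\le ts$, with
$t=\rho$ for the DGS and $t=1-\min(p,1-p)(1-\rho)$ for the RGS. If $\nu$
has finite support, then $D_\nu(k)=T_k\le s(k)$ for large $k$, so
$|D_\nu|\le Cs$ for some constant $C$. Therefore
$|H^nD_\nu|\le Ct^ns$, and \eqref{eq:sandwich} gives
\[
\tv{\nu P^n-\varpi}\le Ct^n\sum_ks(k)=O(t^n).
\]

\noindent\underline{Necessity}: Suppose one of the samplers satisfies
\eqref{eq:ge}. Fix $k\ge1$, and let $\nu$ be $\varpi$ conditioned on
$\{1,\ldots,k\}$. Then $D=D_\nu$ is the tent
\[
D(j)=\frac{T_k(1-T_j)}{1-T_k}\quad(j\le k),\qquad
D(j)=T_j\quad(j\ge k).
\]
Both pieces are affine in $T_j$, so $JD(j)=D(j)$ for $j\ne k$. At the
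tip, $JD(k)=(1-\varepsilon)D(k)$, where
\[
\varepsilon=\frac{w_kw_{k+1}}{(w_k+w_{k+1})\,T_k(1-T_k)}
\le\frac{w_k}{w_1T_k},
\]
and $\varepsilon\le1$ because $JD\ge0$. Thus one of $J_Q$, $J_R$ fixes
$D$, and the other maps it to a sequence that is at least
$(1-\varepsilon)D$. Hence $HD\ge(1-\varepsilon)D$, and
\eqref{eq:sandwich} gives
\[
\tv{\nu P^n-\varpi}\ge H^nD(k)\ge(1-\varepsilon)^nT_k .
\]
The left side is $O(t^n)$, so $\varepsilon\ge1-t$. It follows that
$T_k/w_k\le1/[w_1(1-t)]$ for every $k$.
\end{proof}

It remains to rewrite \eqref{eq:tail} in the terms used by TJH. Put
$c_i=a_ib_i/(a_i+b_i)$. From a state $i\ge2$, the chain $\Phi_X$ steps up
and down with probabilities
\[
p_i=\frac{c_i}{a_i+b_{i-1}}\qquad\text{and}\qquad
q_i=\frac{c_{i-1}}{a_i+b_{i-1}} .
\]

\begin{corollary}[TJH, Corollary~2]
\label{cor:main}
Suppose $A=\lim_ia_i/a_{i-1}$ and $\ell=\lim_ia_i/b_i\in[0,\infty]$
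exist. Then the following are equivalent:
\begin{enumerate}
\item[(a)] $\limsup_ia_i/b_{i-1}<\infty$, $\limsup_ib_i/a_i<\infty$ and
$A<1$;
\item[(b)] $\limsup_ip_i/q_i<1$ and $\liminf_iq_i>0$;
\item[(c)] $\Phi_X$ is geometrically ergodic;
\item[(d)] $\Phi_{DGS}$ is geometrically ergodic;
\item[(e)] $\Phi_{RGS}$ is geometrically ergodic.
\end{enumerate}
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:tail}, each of (c), (d) and (e) is equivalent to
\eqref{eq:tail}.

\medskip\noindent\underline{(a) $\Rightarrow$ (b)}: The sequence
$1/q_i=(1+a_i/b_{i-1})(1+b_{i-1}/a_{i-1})$ is bounded. If $\ell<\infty$,
then $c_i/a_i\to1/(1+\ell)$, so $p_i/q_i=c_i/c_{i-1}\to A<1$. If
$\ell=\infty$, then $p_i\le b_i/a_i\to0$, so $p_i/q_i\to0$.

\medskip\noindent\underline{(b) $\Rightarrow$ \eqref{eq:tail}}: Here
$\limsup_ic_i/c_{i-1}<1$ and $1/q_i$ is bounded, so
\[
T_{2i}\le T_{2i-1}=\sum_{j\ge i}(b_j+a_{j+1})
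=\sum_{j\ge i}\frac{c_j}{q_{j+1}}=O(c_i).
\]
Finally, $c_i\le\min(a_i,b_i)=\min(w_{2i-1},w_{2i})$.

\medskip\noindent\underline{\eqref{eq:tail} $\Rightarrow$ (a)}: The
ratios $a_i/b_{i-1}$ and $b_i/a_i$ have the form
$w_{k+1}/w_k\le T_k/w_k$, so they are bounded. For each $r$, we have
$T_{2i-1}/w_{2i-1}\ge\sum_{m=1}^ra_{i+m}/a_i\to\sum_{m=1}^rA^m$. These
sums are therefore bounded in $r$, which forces $A<1$.
\end{proof}

TJH write (a) and (b) with ordinary limits, and the two versions coincide
whenever those limits exist. They do exist in $[0,\infty]$ if
$\ell<\infty$, because then $a_i/b_{i-1}\to A\ell$, $b_i/a_i\to1/\ell$
and $p_i/q_i\to A$, and $q_i$ converges by the formula for $1/q_i$. If
$\ell=\infty$ they may fail to exist, as when $a_i\propto e^{-i^2}$ and
$b_{i-1}=(2+(-1)^i)a_i$. This is our reason for using upper and lower
limits.

The remaining results of TJH on this family are also covered. The step
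from (b) to \eqref{eq:tail} does not use $A$ or $\ell$, so it proves
their Lemma~3, of which their Corollary~1 is a special case. Each of the
three conditions in their Lemma~4 makes $T_k/w_k$ unbounded. We finish
with two illustrations.

\begin{example}
The four examples of TJH can be read off from \eqref{eq:tail}. If $a_i$
and $b_i$ are multiples of $i^{-d}$ with $d>1$, then $T_k/w_k$ grows
linearly and the chains are subgeometric. If both are multiples of
$e^{-i}$, then $T_k/w_k$ is bounded and the chains are geometrically
ergodic. Their other two examples interleave multiples of $e^{-i}$ and
$e^{-2i}$. There $w_{k+1}/w_k$ is unbounded, so the chains are
subgeometric.
\end{example}

\begin{example}
Let $a_i=b_i=2^{-\lceil i/2\rceil}/4$. The limit $A$ does not exist, and
$p_i/q_i=1$ for every even $i$, so the conditions that TJH give for this
family do not decide the case. Here $w_k=2^{-\lceil k/4\rceil}/4$ and
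$T_k\le7w_k$. All three chains are geometrically ergodic by
Proposition~\ref{prop:tail}.
\end{example}

\end{document}
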